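# A sharp sample size threshold for sequentially conditional forward quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract**
Honda and Lin (2023) gave a common theory for three forward selection procedures in ultra-high-dimensional quantile regression: full refitting (FR), a sequentially conditional shortcut (SC), and a hybrid of the two (gSC). We ask whether the shortcuts cost anything statistically, and show that they do. A fit with $k$ parameters interpolates $k$ observations, and these act as a hidden Lasso penalty on every one-dimensional update. For independent covariates and possibly heavy-tailed errors, we find the resulting sample size threshold with its exact constant. SC and the recommended version of gSC need at least of order $m^{3/2}$ observations to find $m$ relevant covariates, and the fraction they find can jump at the threshold. For coefficients of equal size, FR needs only of order $m\log p$ observations. So does a rank score procedure that is cheaper than SC.

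**Keywords** Forward procedure · Interpolated observations · Phase transition · Regression rank scores · Screening consistency

## 1 Introduction

Consider $n$ independent copies of $(Y,X_2,\dots,X_p)$ from the $\tau$th quantile regression model

$$Y=\beta_1+\sum_{j=2}^p\beta_jX_j+\epsilon. \tag{1}$$

Put $X_1\equiv1$, $\mathcal M=\{j\ge2:\beta_j\ne0\}$ and $m=|\mathcal M|$. The check function is $\rho_\tau(t)=t\psi_\tau(t)$, where $\psi_\tau(t)=\tau-I(t\le0)$. The aim is to find $\mathcal M$ when $p$ may be far larger than $n$.

Honda and Lin (2023) proposed three forward procedures for this purpose. FR refits the whole model once for each candidate covariate. SC, modelled on Zheng et al. (2020), keeps the current coefficients fixed and fits only the coefficient of the candidate. The hybrid gSC uses SC to make a shortlist and applies FR to it. Honda and Lin prove the same theorems for all three. For $m$ coefficients of size $m^{-1/2}$, their condition (18) requires $n$ to be at least of order $m^4\log p$.

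We ask whether the three procedures need the same amount of data. The reason for doubt is the following identity. If $\hat r_1,\dots,\hat r_n$ are the current residuals and $s=\pm1$, then

$$\lim_{h\downarrow0}\frac1h\sum_{i=1}^n\{\rho_\tau(\hat r_i-shX_{ij})-\rho_\tau(\hat r_i)\}
=-s\sum_{\hat r_i\ne0}X_{ij}\psi_\tau(\hat r_i)+\sum_{\hat r_i=0}\rho_\tau(-sX_{ij}). \tag{2}$$

At step $k$, exactly $k$ residuals vanish. The last sum is then of order $k$, and it opposes a move in either direction. Once it outweighs the first sum for every $j$, all the one-dimensional fits return zero.

We determine when this happens. Theorem 1 gives matching upper and lower bounds on the number of relevant covariates found by SC and gSC. This number is $O(n^{2/3})$, even if the procedure is run for many more steps. Theorem 2 shows that FR can find of order $n/\log p$ relevant covariates, and that a simple change to SC does the same.

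It is well known that coordinatewise minimization of a nonsmooth loss can stop at a nonoptimal point; see Li and Arce (2004) and Wu and Lange (2008). Kim and Basu (2025) observed such stalling in penalized quantile regression and used random perturbations against it. Aravkin et al. (2014) found in simulations that greedy quantile regression improves when the loss is smoothed, and attributed this to exact fitting. We know of no earlier sample size threshold for this effect, or proof that SC is weaker than FR. For least squares with independent Gaussian covariates, greedy selection succeeds with of order $m\log p$ observations (Tropp and Gilbert, 2007; Fletcher and Rangan, 2012). Su (2018) located the first false selection for denser signals. That failure is caused by spurious correlation, whereas ours occurs when spurious correlation is negligible.

Bounds that are uniform over all submodels are too coarse here. They leave an error of order at least $\sqrt{nk}$ in the first sum in (2), which hides the second sum. We instead compare the procedure with a run from which one covariate is barred. This idea descends from the restricted runs of Tropp and Gilbert (2007) and the leave-one-predictor-out arguments of El Karoui et al. (2013). It leads to an expansion, Lemma 3, in which all candidates share the same nonlinear term. Candidates can then be compared without estimating the curvature of the empirical loss.

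Section 2 contains the procedures, assumptions and main results. Section 3 evaluates the threshold in two examples. Section 4 states the technical lemmas and proves the theorems, and Section 5 concludes. The lemmas are proved in the Appendix.

## 2 Forward selection procedures

### 2.1 Notation

Let $[p]=\{1,\dots,p\}$ and $p_n=p\vee n$. Write $\boldsymbol y,\boldsymbol x_j\in\mathbb R^n$ for the observed columns, and $\boldsymbol X_S$ for the matrix with columns $\boldsymbol x_j$, $j\in S$. Every model $S$ contains $1$. The Euclidean and $\ell_1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$.

Put $\rho(\boldsymbol z)=\sum_i\rho_\tau(z_i)$. By linear programming duality,

$$F_S(\boldsymbol z):=\min_{\boldsymbol\gamma}\rho(\boldsymbol z-\boldsymbol X_S\boldsymbol\gamma)
=\max\{\boldsymbol a^T\boldsymbol z:\boldsymbol a\in[\tau-1,\tau]^n,\ \boldsymbol X_S^T\boldsymbol a=0\}. \tag{3}$$

The maximizers are the subgradients of $F_S$ at $\boldsymbol z$.

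Let $\hat{\boldsymbol r}_S$ be the residual vector of a minimizer at $\boldsymbol z=\boldsymbol y$, chosen as a measurable function of $(\boldsymbol y,\boldsymbol X_S)$. When $\boldsymbol X_S$ has full column rank, we take a basic solution, as the simplex method does (Koenker, 2005). Under our assumptions $\boldsymbol y$ has a density given the design. Hence, almost surely, a basic solution has exactly $|S|$ zero residuals, and the convex function $F_S$ is differentiable at $\boldsymbol y$. Its gradient $\hat{\boldsymbol a}_S$ is the centered vector of regression rank scores of Gutenbrunner and Jurečková (1992).

Define

$$Q_S^{\rm SC}(\boldsymbol z)=\rho(\hat{\boldsymbol r}_S-\boldsymbol z)-\rho(\hat{\boldsymbol r}_S),\qquad
Q_S^{\rm FR}(\boldsymbol z)=F_S(\boldsymbol y-\boldsymbol z)-F_S(\boldsymbol y).$$

A statement without a superscript applies to both. These functions are convex, vanish at $0$, and are 1-Lipschitz for $\|\cdot\|_1$. The *gain* of $j\notin S$ is

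$$G_S(j)=-\min_hQ_S(h\boldsymbol x_j).$$

Since $Q_S^{\rm FR}\le Q_S^{\rm SC}$, we have $0\le G_S^{\rm SC}(j)\le G_S^{\rm FR}(j)$.

### 2.2 The procedures

Each procedure starts from $S_0=\{1\}$. At step $k$ it chooses $j_k\notin S=S_{k-1}$, sets $S_k=S\cup\{j_k\}$, and refits. Ties go to the smaller index. The first three procedures are those of Honda and Lin (2023).

- **FR:** $j_k$ maximizes $G_S^{\rm FR}(j)$.
- **SC:** $j_k$ maximizes $G_S^{\rm SC}(j)$.
- **gSC($m_0$):** shortlist the $m_0$ indices with the largest $G_S^{\rm SC}(j)$, and let $j_k$ maximize $G_S^{\rm FR}(j)$ on the shortlist. Thus gSC(1) is SC. Honda and Lin recommend $m_0=\lceil n/\log n\rceil$.
- **Rank score procedure (RS):** stop and return $S$ if
$$|\boldsymbol x_j^T\hat{\boldsymbol a}_S|\le2\Big(\log p_n\sum_iX_{ij}^2\hat a_{iS}^2\Big)^{1/2}\quad\text{for all }j\notin S. \tag{4}$$
Otherwise let $j_k$ maximize $|\boldsymbol x_j^T\hat{\boldsymbol a}_S|$.

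**Remark 1** We run SC and gSC for $K_n$ steps without a stopping rule. Our upper bounds therefore hold for every rule that stops them within $K_n$ steps.

**Remark 2** The vector $\hat{\boldsymbol a}_S$ comes with the current fit, so RS needs only inner products where SC solves a weighted quantile problem. Its statistic is the numerator of the rank score test of Gutenbrunner et al. (1993). Related forward rules appear in Aravkin et al. (2014) and Tang et al. (2022).

### 2.3 Assumptions

The level $\tau\in(0,1)$ and the objects $\nu$, $f$ and $D$ below are fixed. The coefficients and $p,m,m_0,K_n$ may depend on $n$. We write $c,C$ for positive constants that depend only on $(\tau,\nu,f,D)$ and may change between occurrences.

**Assumption X** The covariates $X_2,\dots,X_p$ are independent with a common symmetric law $\nu$ of variance one. Either $\nu$ has bounded support or $\nu=N(0,1)$.

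**Assumption E** The error is independent of the covariates and has $\tau$th quantile zero. It has a positive differentiable density $f$, and $\ell=-f'/f$ is Lipschitz with constant $L$.

**Assumption B** We have $m\ge1$, $\sum_{j\ge2}\beta_j^2\le D$ and $\log p=o(n)$.

Assumption E requires no moments. It covers normal, logistic, Student and Cauchy errors after a shift. The last assumption keeps the tie-breaking order from revealing $\mathcal M$.

**Assumption T** $\mathcal M\cap[K_n+m_0]=\emptyset$.

If the covariates are labelled at random, Assumption T fails with probability at most $m(K_n+m_0)/(p-1)$. In the setting of Theorem 1 this tends to zero whenever $p\ge n^2$.

### 2.4 Theoretical results

Let $b_1\ge\dots\ge b_m$ be the ordered values of $|\beta_j|$, $j\in\mathcal M$, and set

$$V_k=\sum_{l=k}^mb_l^2,\qquad \mu=\mathrm E\rho_\tau(\pm X_2)=\tfrac12\mathrm E|X_2|.$$

Let $\bar f(v)$ be the density of $\epsilon+\sqrt vZ$ at its $\tau$th quantile, where $Z\sim N(0,1)$ is independent of $\epsilon$. Define

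$$J(x)=\max\{0\le k\le m:\ \mu l\le x\,\bar f(V_l)\,b_l\ \text{ for all }1\le l\le k\}.$$

At $x=n$, this compares the penalty $\mu l$ at step $l$ with the score $n\bar f(V_l)b_l$ of the best remaining covariate.

**Theorem 1** *Let Assumptions X, E, B and T hold, and let $b_m\sqrt{n/\log p_n}\to\infty$. Run gSC($m_0$) for $K_n$ steps, where $m\le K_n=o(n)$ and either $m_0=1$ or $m\le m_0=o(n)$. For each fixed $\delta\in(0,1)$, the following hold with probability tending to one.*

*(i) The first $J((1-\delta)n)$ selected indices belong to $\mathcal M$.*

*(ii) $|S_{K_n}\cap\mathcal M|\le J((1+\delta)n)$.*

*(iii) At each step with $\mathcal M\not\subset S_{k-1}$ and $j_k\notin\mathcal M$, we have $G^{\rm SC}_{S_{k-1}}(j)=0$ for every $j\notin S_{k-1}$.*

The assumptions give $m\le D/b_m^2=o(n/\log n)$, so the recommended $m_0$ is covered. Part (iii) identifies the cause of failure. While a relevant covariate remains, an irrelevant one enters only when all candidates are tied at gain zero.

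**Corollary 1** *Under the assumptions of Theorem 1, put*

$$n^*=\max_{1\le k\le m}\frac{\mu k}{\bar f(V_k)\,b_k}. \tag{5}$$

*If $\liminf n/n^*>1$, then $\mathrm P(S_m=\{1\}\cup\mathcal M)\to1$. If $\limsup n/n^*<1$, then $\mathrm P(\mathcal M\subset S_{K_n})\to0$. Moreover, $n^*\asymp m/b_m\ge cm^{3/2}$, and $|S_{K_n}\cap\mathcal M|\le Cn^{2/3}$ with probability tending to one.*

FR and RS have no such barrier.

**Theorem 2** *Let Assumptions X, E and B hold. There is a constant $C_0$ such that, if $b_m\ge C_0\sqrt{\log p_n/n}$, then with probability tending to one both FR and RS give $S_m=\{1\}\cup\mathcal M$, and RS stops at this set.*

The order $\sqrt{\log p/n}$ is necessary for any method, already in the Gaussian model (Wainwright, 2009). SC and gSC need in addition that $b_m$ be at least of order $m/n$.

## 3 Examples

In both examples the assumptions of Theorem 1 hold, $m\to\infty$, and $b_k=\sqrt{V/m}$ for a fixed $V>0$. The condition on $b_m$ then reads $m\log p_n=o(n)$, and FR and RS recover $\mathcal M$ exactly. Let $N=|S_{K_n}\cap\mathcal M|$ for SC or gSC.

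**Example 1** Let $n=o(m^{3/2})$, with any admissible error law. For fixed $x>0$ we have $J(xn)=O(n/\sqrt m)=o(m)$. Hence $V_k\to V$ over the range of $k$ that matters. Since $\bar f$ is continuous by Lemma 1, Theorem 1 gives

$$N=(1+o_p(1))\,\frac{\bar f(V)\sqrt V}{\mu}\,\frac n{\sqrt m}.$$

The shortcuts find a vanishing fraction of $\mathcal M$, and the number they find decreases as $m$ grows.

**Example 2** Let the error be normal with variance $\sigma^2$, and put $\zeta=V/\sigma^2$. Then $\bar f(v)=\phi(z_\tau)/\sqrt{v+\sigma^2}$, where $\phi$ and $z_\tau$ are the standard normal density and quantile. Suppose that

$$\frac{\phi(z_\tau)}{\mu}\,\frac n{m^{3/2}}\to\alpha\in(0,\infty).$$

The factor $\phi(z_\tau)/\mu$ equals one for median regression with normal covariates. The inequality defining $J(n)$ becomes

$$\frac lm\Big(1+\frac1\zeta-\frac{l-1}m\Big)^{1/2}\le\alpha+o(1).$$

The function $x\sqrt{1+1/\zeta-x}$ increases up to $x=2(1+1/\zeta)/3$ and then decreases. Its maximum over $[0,1]$ is

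$$\alpha^*=\begin{cases}\zeta^{-1/2},&\zeta\le2,\\[2pt] 2\{(1+1/\zeta)/3\}^{3/2},&\zeta>2.\end{cases}$$

If $\alpha>\alpha^*$, recovery is exact. If $\alpha<\alpha^*$, letting $\delta\downarrow0$ in Theorem 1 shows that $N/m$ converges in probability to the smallest positive root of

$$x^2(1+1/\zeta-x)=\alpha^2 .$$

The transition is continuous for $\zeta\le2$. For $\zeta>2$, that is, when the covariates explain more than two thirds of the variance, the limit jumps from $2(1+1/\zeta)/3$ to $1$.

**Table 1** Critical constants in Example 2, from the formulas above

| $\zeta$ | 1 | 2 | 4 | 9 | $\to\infty$ |
|---|---|---|---|---|---|
| $\alpha^*$ | 1 | 0.707 | 0.538 | 0.451 | 0.385 |
| Limit of $N/m$ as $\alpha\uparrow\alpha^*$ | 1 | 1 | 0.833 | 0.741 | 0.667 |

## 4 Lemmas and proofs

Assumptions X, E and B are in force from now on, and $n$ is large.

### 4.1 Technical lemmas

Fix a nonrandom set $\mathcal A$ with $\{1\}\cup\mathcal M\subset\mathcal A\subset[p]$ and $|\mathcal A|=o(n)$. Put

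$$\theta=\{(|\mathcal A|+\log p_n)/n\}^{1/12}\to0.$$

For a model $S$, define

$$W_S=\sum_{j\notin S}\beta_jX_j,\qquad V_S=\sum_{j\notin S}\beta_j^2,\qquad B_S=\max_{j\notin S}|\beta_j|.$$

Let $q_S$ be the $\tau$th quantile of $W_S+\epsilon$. The population residual $R_S=W_S+\epsilon-q_S$ is independent of the covariates in $S$. Write $f_S$ for its density at zero, $\boldsymbol r_S=(r_{iS})$ for its sample values, and $\psi_{iS}=\psi_\tau(r_{iS})$. Note that $\boldsymbol y-\boldsymbol r_S$ lies in the column space of $\boldsymbol X_S$.

**Lemma 1** *We have $c\le f_S\le C$ for all $S$. The function $\bar f$ is positive and continuous on $[0,D]$. Also $f_S-\bar f(V_S)\to0$ uniformly over $S$ with $B_S\le\theta$.*

The next lemma collects the coarse bounds, which hold uniformly over submodels.

**Lemma 2** *With probability tending to one, the following hold for all models $S\subset\mathcal A$ and all $j\in[p]\setminus S$.*

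*(i) $\boldsymbol X_S$ has full column rank, $\|\boldsymbol x_j\|\le2\sqrt n$, $\sum_i\ell(\epsilon_i)^2\le Cn$, and $|\sum_i\psi_{iS}\ell(\epsilon_i)-nf_S|\le Cn\theta^6$.*

*(ii) If $|\beta_j|>\theta$, then $Q_S(\beta_j\boldsymbol x_j)\le-cn\beta_j^2$.*

*(iii) $G_S(j)\le Cn(|\beta_j|+\theta^3)$. If $|\beta_j|\le\theta$, every minimizer of $h\mapsto Q_S(h\boldsymbol x_j)$ satisfies $|h|\le\theta^{1/3}$.*

*(iv) Let $|h|\le\theta^{1/3}$ and $\boldsymbol x\in\mathbb R^n$. If $-\boldsymbol a$ is a subgradient of $Q_S$ at $h\boldsymbol x$, then $\boldsymbol a\in[\tau-1,\tau]^n$ and*
$$\sum_i|a_i-\psi_{iS}|\le C\theta^{1/6}(n+\|\boldsymbol x\|_1).$$

An *index rule* is a forward procedure that starts from $\{1\}$ and adds the $j\in\mathcal A\setminus S$ with the largest score, ties going to the smaller index. The score of $j$ must be a measurable function of $(j,S,\boldsymbol y,\boldsymbol X_S,\boldsymbol x_j)$ alone. It may be a number or a pair ordered lexicographically. Define

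$$\Psi_S(h)=\int Q_S(h\boldsymbol x)\,\nu^{\otimes n}(d\boldsymbol x),$$

with the data held fixed. This function is even, because $\nu$ is symmetric.

**Lemma 3** *Fix an index rule. With probability tending to one, for every $S$ on its path, every $j\in[p]\setminus S$ with $|\beta_j|\le\theta$, and every $|h|\le\theta^{1/3}$,*

$$\big|Q_S(h\boldsymbol x_j)-\Psi_S(h)+nf_S\beta_jh\big|\le n|h|(\eta|\beta_j|+\lambda), \tag{6}$$

*where $\eta=C\theta^{1/12}$ and $\lambda=C\sqrt{\log p_n/n}$.*

**Lemma 4** *Fix an index rule. With probability tending to one, the following hold for every $S$ on its path and all $j,l\in[p]\setminus S$.*

*(i) Suppose that $|\beta_j|\le\theta^3$ and $(f_S-\eta)|\beta_l|>(f_S+\eta)|\beta_j|+2\lambda$. For each of the two gains, $G_S(j)>0$ implies $G_S(l)>G_S(j)$.*

*(ii) If $(f_S-\eta)|\beta_j|-\lambda>\mu|S|/n$, then $G_S^{\rm SC}(j)>0$. If $(f_S+\eta)|\beta_j|+\lambda<\mu|S|/n$, then $G_S^{\rm SC}(j)=0$.*

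*(iii) $|\boldsymbol x_j^T\hat{\boldsymbol a}_S|\ge n(c|\beta_j|-\lambda)$. If $\beta_j=0$, then $|\boldsymbol x_j^T\hat{\boldsymbol a}_S|\le n\lambda$.*

### 4.2 Proofs of Theorems 1 and 2

**Proof of Theorem 1** Take $\mathcal A=\mathcal M\cup[K_n+m_0]$. Since $\lambda=o(b_m)$ and $\eta\to0$, there is a positive sequence $\kappa\to0$ such that the hypothesis of Lemma 4(i) holds whenever

$$|\beta_j|\le\theta^3\quad\text{and}\quad|\beta_l|>(1+\kappa)|\beta_j|. \tag{7}$$

In particular, it holds when $j$ is irrelevant and $l$ is relevant.

**Step 1** We replace gSC by an index rule. This is needed because in gSC a covariate that is not selected can still displace another from the shortlist.

Call $j$ *free* at $S$ if $j\in\mathcal M\setminus S$ and $G^{\rm SC}_S(j)>0$. Let $I_S$ consist of the $m_0$ smallest indices outside $S$. For $|S|\le K_n$, Assumption T gives $I_S\subset\mathcal A\setminus\mathcal M$.

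Give $j$ class 2 if it is free, class 1 if it lies in $I_S$ and is not free, and class 0 otherwise. The auxiliary rule ranks first by class. Within a class it ranks by $G_S^{\rm SC}$ if $m_0=1$, and by $G_S^{\rm FR}$ if $m_0>1$. This is an index rule, and we work on its event in Lemma 4.

Let $S$ be on its path, with $|S|\le K_n$ and $\mathcal M\not\subset S$. We show that gSC($m_0$) makes the same choice at $S$.

Suppose first that no index is free. An irrelevant index with positive SC gain would, by Lemma 4(i), make every remaining relevant index free. Hence all SC gains are zero. The shortlist is $I_S$, and the two choices agree.

Suppose next that some index is free. By Lemma 4(i), every free index has a strictly larger gain than every irrelevant index, for both kinds of gain. This settles the case $m_0=1$. If $m_0\ge m$, the shortlist contains all free indices. It contains no other relevant index, since such an index has SC gain zero and ranks behind all of $I_S$. So gSC chooses the free index with the largest FR gain, as the auxiliary rule does.

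By induction, the two paths agree until $\mathcal M$ is exhausted or $K_n$ steps have been made. Up to that time, a relevant index is selected exactly when some index is free, and otherwise all SC gains vanish. This proves (iii).

**Step 2** We show that the small coefficients enter almost in order. If a relevant $j$ with $|\beta_j|\le\theta^3$ is selected at $S$, then

$$B_S\le(1+\kappa)|\beta_j|. \tag{8}$$

Indeed, $j$ is free. If (8) failed, (7) and Lemma 4(i) would show that an index attaining $B_S$ is free and has larger gains than $j$.

Now let $S$ be on the path, with $|S|\le K_n$, $|S\cap\mathcal M|=k-1<m$ and $b_k\le\theta^3$. Rank $\mathcal M$ by decreasing $|\beta_j|$. Let $P$ be the set of indices of rank less than $k$ outside $S$, and let $P'$ be the set of indices of rank at least $k$ inside $S$. Then $|P|=|P'|$.

Each $j\in P'$ has $|\beta_j|\le b_k$. Applying (8) at the step where $j$ entered gives $B_S\le(1+\kappa)|\beta_j|$. Also $V_S-V_k=\sum_{l\in P}\beta_l^2-\sum_{j\in P'}\beta_j^2$. Therefore

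$$b_k\le B_S\le(1+\kappa)b_k,\qquad V_k\le V_S\le(1+\kappa)^2V_k.$$

These bounds are immediate when $P$ is empty. By Lemma 1 and $\lambda=o(b_m)$,

$$(f_S\pm\eta)B_S\pm\lambda=(1+o(1))\,\bar f(V_k)\,b_k, \tag{9}$$

uniformly over such $S$ and $k$.

**Step 3** We prove (i). Let $k\le J((1-\delta)n)$, and suppose that the first $k-1$ selections are relevant. Put $S=S_{k-1}$, so that $|S|=k$. We claim that

$$(f_S-\eta)B_S-\lambda>\mu k/n.$$

If $b_k>\theta^3$, the left side is at least $c\theta^3$, while $k/n\le\theta^{12}$. If $b_k\le\theta^3$, the claim follows from (9) and $\mu k\le(1-\delta)n\bar f(V_k)b_k$. By Lemma 4(ii) some index is free, so $j_k\in\mathcal M$. Induction gives (i).

**Step 4** We prove (ii). Put $k=J((1+\delta)n)+1$. There is nothing to prove if $k>m$. Otherwise

$$\mu k>(1+\delta)n\bar f(V_k)b_k,$$

and in particular $b_k\le Cm/n\le\theta^3$.

Consider any step at which the current set $S$ contains exactly $k-1$ relevant indices. Then $|S|\ge k$, and (9) gives

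$$(f_S+\eta)B_S+\lambda<\mu|S|/n.$$

By Lemma 4(ii) no index is free, so the selected index is irrelevant. Hence the number of relevant indices never reaches $k$. □

**Proof of Corollary 1** We have $J(x)=m$ if and only if $x\ge n^*$. This gives the first two assertions. Since $k/b_k$ increases and $c\le\bar f\le C$, we have $n^*\asymp m/b_m$. Finally, $b_k\le\sqrt{D/k}$ gives both $m/b_m\ge cm^{3/2}$ and $J(x)\le Cx^{2/3}$. □

**Proof of Theorem 2** Take $\mathcal A=\{1\}\cup\mathcal M$. This is allowed because $m\le D/b_m^2=o(n)$. FR and RS, restricted to $\mathcal A$ and run without stopping, are index rules. We work on the events of Lemmas 2 and 4 for these two rules.

Let $S\ne\mathcal A$ be on either path, and let $l\in\mathcal M\setminus S$ and $j\notin\mathcal A$. If $C_0$ is large, Lemma 4(iii) gives

$$|\boldsymbol x_l^T\hat{\boldsymbol a}_S|>n\lambda+4\sqrt{n\log p_n},\qquad|\boldsymbol x_j^T\hat{\boldsymbol a}_S|\le n\lambda.$$

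The right side of (4) is at most $4\sqrt{n\log p_n}$. Thus RS does not stop at $S$, and it prefers $l$ to $j$.

The derivative of $Q_S^{\rm FR}(h\boldsymbol x_l)$ at $h=0$ is $-\boldsymbol x_l^T\hat{\boldsymbol a}_S\ne0$, so $G^{\rm FR}_S(l)>0$. For large $C_0$, Lemma 4(i) applies to $(j,l)$. Hence $G_S^{\rm FR}(l)>G_S^{\rm FR}(j)$, whether or not the latter is zero. The unrestricted procedures therefore follow the restricted paths for $m$ steps.

For $j\notin\mathcal A$, the column $\boldsymbol x_j$ has independent symmetric entries and is independent of $\hat{\boldsymbol a}_{\mathcal A}$. Condition on $\hat{\boldsymbol a}_{\mathcal A}$ and the $|X_{ij}|$. By Hoeffding's inequality, $j$ violates (4) at $S=\mathcal A$ with probability at most $2p_n^{-2}$. A union bound over $j$ completes the proof. □

## 5 Conclusions

With the check loss, holding the current coefficients fixed changes the order of the sample size needed for screening. The interpolated observations create the threshold (5), and a shortlist of length $n/\log n$ does not move it. Ranking candidates by rank scores removes the barrier at a lower computational cost.

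Our results concern independent covariates, errors independent of the covariates, and exact minimization. They do not cover shortlist lengths $1<m_0<m$, for which our reduction to an index rule fails. We expect the same threshold there but have not proved it.

## Appendix: Proofs of the lemmas

By Assumption E,

$$f(u-t)\ge f(u)\exp\{t\ell(u)-Lt^2/2\}.$$

Integrating over $u$ gives $\mathrm Ee^{t\ell(\epsilon)}\le e^{Lt^2/2}$, so $\ell(\epsilon)$ is centered and sub-Gaussian. Integrating over $t$ gives $f(u)\le\sqrt{L/(2\pi)}\,e^{-\ell(u)^2/(2L)}$, so $f$ and $f'=-\ell f$ are bounded.

**Proof of Lemma 1** Since $\mathrm EW_S^2\le D$, the variables $W_S+\epsilon$ are tight, and $|q_S|\le C$. Their densities $\mathrm Ef(t-W_S)$ are at most $\sup f$. By Chebyshev's inequality they satisfy

$$\mathrm Ef(t-W_S)\ge\tfrac12\min\{f(u):|u|\le|t|+\sqrt{2D}\}. \tag{10}$$

This gives the bounds on $f_S$.

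Suppose that $W_n$ converges in law to $W$. The densities $\mathrm Ef(t-W_n)$ are uniformly Lipschitz and converge pointwise to a positive density. Hence their $\tau$th quantiles converge, and so do their values at these quantiles. Taking normal $W_n$ proves the continuity of $\bar f$.

Along any sequence with $B_S\le\theta$ and $V_S\to v$, the Lyapunov central limit theorem shows that $W_S$ converges in law to $N(0,v)$; the case $v=0$ is immediate. The last assertion follows by passing to subsequences. □

**Proof of Lemma 2** Let $\mathcal T$ be the family of sets $S\cup\{j\}$ with $1\in S\subset\mathcal A$ and $j\in[p]$. Then $|\mathcal T|\le p2^{|\mathcal A|}$. Fix a constant $U\ge1+\sqrt D+2\sup_S|q_S|$. For $T\in\mathcal T$, write $X_T=(X_j)_{j\in T}$ and

$$\Lambda_T(\boldsymbol\gamma)=\mathrm E\{\rho_\tau(R_T-X_T\cdot\boldsymbol\gamma)-\rho_\tau(R_T)\}.$$

For fixed $T$, each of the following statements fails with probability at most $2\exp(-|\mathcal A|-2\log p_n)$.

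(a) The singular values of $\boldsymbol X_T/\sqrt n$ lie in $[1/2,2]$.

(b) $|\rho(\boldsymbol r_T-\boldsymbol X_T\boldsymbol\gamma)-\rho(\boldsymbol r_T)-n\Lambda_T(\boldsymbol\gamma)|\le Cn\theta^6$ for all $\|\boldsymbol\gamma\|\le U$.

(c) $\#\{i:|r_{iT}|\le\theta^{1/6}\}\le Cn\theta^{1/6}$.

(d) $|\sum_i\psi_{iT}\ell(\epsilon_i)-nf_T|\le Cn\theta^6$.

For (a), an $n\times d$ matrix with independent centered isotropic sub-Gaussian rows has all singular values within $C(\sqrt d+\sqrt x)$ of $\sqrt n$, with probability at least $1-2e^{-x}$ (Vershynin, 2018, Theorem 4.6.1). Multiplying our rows by independent signs centers them without changing the singular values.

For (b), the centered process has increments of sub-Gaussian norm at most $C\sqrt n\|\boldsymbol\gamma-\boldsymbol\gamma'\|$. Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) bounds its supremum by $C\sqrt n(\sqrt{|T|}+\sqrt x)$ with the same probability.

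Statements (c) and (d) follow from Hoeffding's inequality for sub-Gaussian variables. For (c) we use that $R_T$ has a bounded density. For (d) we use

$$\mathrm E\{\psi_\tau(R_T)\ell(\epsilon)\}=\mathrm E\int_{-\infty}^{q_T-W_T}f'(u)\,du=f_T.$$

By a union bound, (a)–(d) hold for all $T\in\mathcal T$ with probability tending to one. Together with the law of large numbers for $\ell(\epsilon_i)^2$, this gives (i). We work on this event.

For $|q|\le U$, put $g(t)=\mathrm E\{\rho_\tau(W_T+\epsilon-q+t)-\rho_\tau(W_T+\epsilon-q)\}$. This function is convex, and $g''\ge c$ on $[-1,1]$ by (10). Thus

$$g(t)\ge g'(0)t+c\min(t^2,1), \tag{11}$$

and $g'(0)=0$ when $q=q_T$. The Paley–Zygmund inequality gives $\mathrm P(|X_T\cdot\boldsymbol\gamma|\ge\|\boldsymbol\gamma\|/2)\ge c$. Hence $\Lambda_T(\boldsymbol\gamma)\ge c\|\boldsymbol\gamma\|^2$ for $\|\boldsymbol\gamma\|\le U$. By (b) and convexity, for all $\boldsymbol\gamma$ and all $e\ge0$,

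$$\rho(\boldsymbol r_T-\boldsymbol X_T\boldsymbol\gamma)\le\rho(\boldsymbol r_T)+ne
\quad\Longrightarrow\quad\min(\|\boldsymbol\gamma\|^2,1)\le C(e+\theta^6). \tag{12}$$

Taking $e=0$ and using (a), we get

$$\|\hat{\boldsymbol r}_T-\boldsymbol r_T\|_1\le Cn\theta^3\quad\text{for all }T\in\mathcal T. \tag{13}$$

Now fix $S$ and $j$, and let $T=S\cup\{j\}$. Both sets belong to $\mathcal T$.

For (ii), the vectors $\boldsymbol r_S$ and $\boldsymbol r_S-\beta_j\boldsymbol x_j$ both have the form $\boldsymbol r_T-\boldsymbol X_T\boldsymbol\gamma$ with $\|\boldsymbol\gamma\|\le U$. Take $q=q_S$ in the definition of $g$. By (13) and (b),

$$Q_S^{\rm FR}(\beta_j\boldsymbol x_j)\le Q_S^{\rm SC}(\beta_j\boldsymbol x_j)\le-n\mathrm Eg(\beta_jX_j)+Cn\theta^3.$$

By (11) and $\mathrm EX_j=0$, we have $\mathrm Eg(\beta_jX_j)\ge c\beta_j^2$. This proves (ii), since $\theta^3=o(\theta^2)$.

For (iii), the vector $\boldsymbol r_T+\beta_j\boldsymbol x_j$ is the residual of some coefficient vector in model $S$. Therefore

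$$\rho(\hat{\boldsymbol r}_S)\le\rho(\boldsymbol r_T)+2n|\beta_j|.$$

With (13), this bounds $G_S^{\rm FR}(j)=\rho(\hat{\boldsymbol r}_S)-\rho(\hat{\boldsymbol r}_T)$, and hence both gains. A minimizer $h$ yields a residual $\boldsymbol r_T-\boldsymbol X_T\boldsymbol\gamma$ with $\gamma_j=h-\beta_j$ and loss at most $\rho(\hat{\boldsymbol r}_S)$. If $|\beta_j|\le\theta$, then (12) gives $|h|\le C\sqrt\theta\le\theta^{1/3}$.

For (iv), put $\boldsymbol z=h\boldsymbol x$ and drop the subscript $S$. We claim that

$$\sum_i|r_i|\,|a_i-\psi_i|\le\|\hat{\boldsymbol r}-\boldsymbol r\|_1+2\|\boldsymbol z\|_1. \tag{14}$$

For SC, $a_i\in[\tau-1,\tau]$ is a subgradient of $\rho_\tau$ at $\hat r_i-z_i$. It can differ from $\psi_i$ only if $|r_i|\le|\hat r_i-r_i|+|z_i|$, and (14) follows.

For FR, $\boldsymbol a$ attains the maximum in (3) at $\boldsymbol r-\boldsymbol z$. Hence

$$\boldsymbol a^T\boldsymbol r=F_S(\boldsymbol r-\boldsymbol z)+\boldsymbol a^T\boldsymbol z\ge\rho(\hat{\boldsymbol r})-2\|\boldsymbol z\|_1.$$

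The left side of (14) equals $\rho(\boldsymbol r)-\boldsymbol a^T\boldsymbol r$, so (14) follows again.

To finish, use (c) for the indices with $|r_i|\le\theta^{1/6}$, and use (13) and (14) for the others. □

**Proof of Lemma 3** Fix $j\ge2$ with $|\beta_j|\le\theta$.

**Step 1** We condition on the information used by a run without $j$. Put $u_i=\beta_jX_{ij}+\epsilon_i$ and $\ell_i=\ell(u_i)$. Let $\mathcal F_j$ be generated by $u_1,\dots,u_n$ and the columns $\boldsymbol x_l$, $l\ne j$. Then $\boldsymbol y$ is $\mathcal F_j$-measurable.

Let $S_k^{(j)}$ be the path of the index rule when $j$ is barred. This path and the functions $Q_S$ along it are $\mathcal F_j$-measurable. Removing an index that is not chosen does not change the choice. Hence

$$S_k=S_k^{(j)}\quad\text{whenever }j\notin S_k. \tag{15}$$

Since $|\ell_i-\ell(\epsilon_i)|\le L\theta|X_{ij}|$, the event of Lemma 2 is contained in

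$$E_j=\Big\{\sum_i\ell_i^2\le Cn\Big\}\in\mathcal F_j.$$

For $0\le t\le1$, define probability measures

$$\nu_i^t(dx)\propto e^{tw_i(x)}\nu(dx),\qquad w_i(x)=\log f(u_i-\beta_jx).$$

Then $\nu_i^0=\nu$. Given $\mathcal F_j$, the $X_{ij}$ are independent with laws $\nu_i^1$. Note that $w_i'(x)=\beta_j\ell(u_i-\beta_jx)$.

If $\xi_i,\xi_i'$ are independent with law $\nu_i^t$, then

$$\mathrm Ee^{s(\xi_i-\xi_i')}\le e^{Cs^2}\ \ (s\in\mathbb R),\qquad
|\mathrm E\xi_i|+|\operatorname{Var}\xi_i-1|\le C\theta(1+|\ell_i|). \tag{16}$$

For bounded $\nu$ the first bound is clear. The second holds because $w_i$ oscillates by at most $C\theta(1+|\ell_i|)$ on the support, and this oscillation bounds the total variation distance between $\nu_i^t$ and $\nu$.

For normal $\nu$, the density is proportional to $e^{-\Pi}$, where $\Pi'(x)=x-tw_i'(x)$. The difference quotients of $\Pi'$ lie in $[1-L\theta^2,1+L\theta^2]$. The law is thus uniformly strongly log-concave, and so is sub-Gaussian about its mean (Ledoux, 2001, Chapter 2). Integration by parts gives

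$$\tfrac12\mathrm E[(\xi_i-\xi_i')\{\Pi'(\xi_i)-\Pi'(\xi_i')\}]=1,\qquad\mathrm E\Pi'(\xi_i)=0.$$

The first identity gives $\operatorname{Var}\xi_i=1+O(\theta^2)$. The second gives $|\mathrm E\xi_i|\le\theta|\ell_i|+L\theta^2(|\mathrm E\xi_i|+2)$. This proves (16).

For $\boldsymbol\xi$ with law $\bigotimes_i\nu_i^t$, it follows that $\mathrm E\|\boldsymbol\xi\|_1\le Cn$ on $E_j$. Define $H_S(t,h)=\mathrm EQ_S(h\boldsymbol\xi)$, where only $\boldsymbol\xi$ is integrated. Then $H_S(0,h)=\Psi_S(h)$.

**Step 2** We compare $Q_S(h\boldsymbol x_j)$ with $H_S(1,h)$. We use Theorem 1 of Kontorovich (2014). If $g$ is 1-Lipschitz for $\|\cdot\|_1$, and the independent coordinates of $\boldsymbol\xi$ satisfy the first bound in (16), it gives

$$\mathrm P\{|g(\boldsymbol\xi)-\mathrm Eg(\boldsymbol\xi)|>x\}\le2e^{-cx^2/n}. \tag{17}$$

Condition on $\mathcal F_j$ and work on $E_j$. Fix $S=S_k^{(j)}$, a sign $s$, and one of the two functions $Q_S$. Put $g_h(\boldsymbol x)=Q_S(sh\boldsymbol x)/h$ for $h>0$, and let $g_0$ be its limit as $h\downarrow0$. Each $g_h$ is 1-Lipschitz for $\|\cdot\|_1$, and $|g_h(\boldsymbol x)|\le\|\boldsymbol x\|_1$. By convexity, $g_h(\boldsymbol x)$ is continuous and nondecreasing in $h$.

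The conditional mean of $g_h(\boldsymbol x_j)$ is therefore continuous, nondecreasing and at most $Cn$ in absolute value. Choose an $\mathcal F_j$-measurable grid of at most $Cn$ points in $[0,\theta^{1/3}]$, including the endpoints, such that this mean increases by at most one between neighbours.

Apply (17) with $x=C\sqrt{n\log p_n}$ at the grid points, and use monotonicity between them. There are at most $Cpn^2$ choices of $j$, $k$, $s$, $Q$ and grid point. A union bound and (15) show that, with probability tending to one,

$$|Q_S(h\boldsymbol x_j)-H_S(1,h)|\le n|h|\lambda \tag{18}$$

for all $S,j,h$ in the lemma.

**Step 3** We compare $H_S(1,h)$ with $H_S(0,h)$. Fix a data set in the event of Lemma 2. All expectations in this step are over auxiliary variables, so the $\psi_{iS}$ and $\ell_i$ are constants.

Let $\boldsymbol\xi^{(i)}$ be $\boldsymbol\xi$ with $\xi_i$ replaced by an independent copy $\xi_i'$. Differentiating the product density gives

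$$\partial_tH_S(t,h)=\sum_i\operatorname{Cov}\{Q_S(h\boldsymbol\xi),w_i(\xi_i)\}
=\frac12\sum_i\mathrm E\big[\{Q_S(h\boldsymbol\xi)-Q_S(h\boldsymbol\xi^{(i)})\}\{w_i(\xi_i)-w_i(\xi_i')\}\big].$$

Since $\ell$ is Lipschitz,

$$w_i(\xi_i)-w_i(\xi_i')=\beta_j(\xi_i-\xi_i')(\ell_i+e_i),\qquad|e_i|\le L\theta(|\xi_i|+|\xi_i'|).$$

Let $-\boldsymbol a(\boldsymbol x)$ be a measurable choice of subgradient of $Q_S$ at $h\boldsymbol x$. By convexity in the $i$th coordinate,

$$Q_S(h\boldsymbol\xi)-Q_S(h\boldsymbol\xi^{(i)})=-h(\xi_i-\xi_i')(\psi_{iS}+d_i),$$

where $\psi_{iS}+d_i$ lies between $a_i(\boldsymbol\xi)$ and $a_i(\boldsymbol\xi^{(i)})$. In particular, $|d_i|\le1$ and $|\psi_{iS}+d_i|\le1$. As $\boldsymbol\xi^{(i)}$ has the same law as $\boldsymbol\xi$, Lemma 2(iv) gives

$$\sum_i\mathrm Ed_i^2\le2\,\mathrm E\sum_i|a_i(\boldsymbol\xi)-\psi_{iS}|\le Cn\theta^{1/6}.$$

We now have

$$\partial_tH_S(t,h)=-h\beta_j\sum_i\mathrm E\Big[\tfrac12(\xi_i-\xi_i')^2\{\psi_{iS}\ell_i+d_i\ell_i+(\psi_{iS}+d_i)e_i\}\Big].$$

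By (16) and Lemma 2(i), the first term in braces contributes to the sum

$$\sum_i\psi_{iS}\ell_i\operatorname{Var}\xi_i=\sum_i\psi_{iS}\ell(\epsilon_i)+O(n\theta)=nf_S+O(n\theta).$$

By the Cauchy–Schwarz inequality, the second contributes in absolute value at most

$$C\sum_i|\ell_i|(\mathrm Ed_i^2)^{1/2}\le Cn\theta^{1/12},$$

and the third at most $C\theta\sum_i(1+|\ell_i|)\le Cn\theta$. Integrating over $t$ yields

$$|H_S(1,h)-\Psi_S(h)+nf_S\beta_jh|\le Cn\theta^{1/12}|\beta_jh|.$$

Together with (18), this is (6). □

**Proof of Lemma 4** We work on the events of Lemmas 2 and 3.

(i) If $|\beta_l|>\theta$, Lemma 2(ii) and (iii) give $G_S(l)\ge cn\theta^2>Cn\theta^3\ge G_S(j)$.

Otherwise, let $h$ minimize $Q_S(h\boldsymbol x_j)$. Then $0<|h|\le\theta^{1/3}$. Put $h'=|h|\operatorname{sign}\beta_l$. Since $\Psi_S$ is even, (6) gives

$$\begin{aligned}Q_S(h'\boldsymbol x_l)&\le\Psi_S(h)-n|h|\{(f_S-\eta)|\beta_l|-\lambda\}\\
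&<\Psi_S(h)-n|h|\{(f_S+\eta)|\beta_j|+\lambda\}\le Q_S(h\boldsymbol x_j).\end{aligned}$$

(ii) If $|\beta_j|>\theta$, the gain is positive by Lemma 2(ii), and the second condition cannot hold because $|S|/n\le\theta^{12}$.

Let $|\beta_j|\le\theta$. Exactly $|S|$ residuals vanish. Integrating (2) against $\nu^{\otimes n}$ and using dominated convergence gives

$$\Psi_S^{\rm SC}(h)/|h|\to\mu|S|\quad\text{as }h\to0.$$

By (6), the derivative of $Q_S^{\rm SC}(h\boldsymbol x_j)$ at zero in direction $s$ is within $n(\eta|\beta_j|+\lambda)$ of $\mu|S|-snf_S\beta_j$. Under the first condition, one of the two derivatives is negative. Under the second, both are positive, so zero is the minimizer by convexity.

(iii) The function $Q_S^{\rm FR}$ is differentiable at zero with gradient $-\hat{\boldsymbol a}_S$. As $\nu$ has mean zero, $\Psi_S^{\rm FR}(h)/h\to0$. For $|\beta_j|\le\theta$, dividing (6) by $|h|$ and letting $h\to0$ gives

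$$|\boldsymbol x_j^T\hat{\boldsymbol a}_S-nf_S\beta_j|\le n(\eta|\beta_j|+\lambda).$$

For $|\beta_j|>\theta$, convexity and Lemma 2(ii) give

$$-\beta_j\boldsymbol x_j^T\hat{\boldsymbol a}_S\le Q_S^{\rm FR}(\beta_j\boldsymbol x_j)\le-cn\beta_j^2.$$

These two bounds imply (iii). □
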